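# When Adaptive Experiments Dominate the Balanced Design: Error Exponents for Two Subgroups with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that seeks the subgroup with the largest treatment effect can adapt whom it treats, whom it enrolls, or both. We ask which of these can raise the error exponent above that of the balanced design at some parameter without lowering it at any other. For two subgroups with binary outcomes, we determine exactly where such a gain is possible, allowing fully sequential designs and arbitrary selection rules. Against the benchmark with four equal cells, enrichment with 1:1 assignment gains nowhere, whereas the two kinds of adaptation together gain at almost every parameter. With fixed subgroup sizes, response-adaptive randomization gains exactly when the parameter lies off two hyperplanes and the common effect at the nearest tie exceeds a threshold in absolute value. It gains nowhere if each subgroup adapts only to its own data. Within each class of designs, one two-stage procedure gains wherever any procedure can. We do not determine the largest possible size of the gain.

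## 1. Introduction

### 1.1 Motivation

Wei, Ma and Wang [13] place two kinds of adaptive experiment in one framework. Response-adaptive randomization (RAR) changes the treated fraction within each subgroup. Adaptive enrichment (AE) changes how many subjects each subgroup contributes. In both cases the aim is to maximize the exponential rate at which the probability of selecting the wrong subgroup decays.

Their Proposition 1 states that the proposed RAR design has a rate at least as large as complete randomization. It is derived for Gaussian outcomes with independent assignments, and relaxing independence is left to future work. The restriction matters: a wrong selection is a rare event, and the data that produce it can also misdirect the allocation.

This suggests a question about the two instruments themselves. *Which of them can improve on the balanced experiment without ever doing worse?* For binary outcomes one might expect that neither can. When two Bernoulli arms are compared, no adaptive procedure dominates equal allocation [12]. A comparison of two subgroups likewise has only two possible answers and no third candidate to eliminate.

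### 1.2 Our contribution

Call a procedure *safe* if its error exponent is nowhere smaller than that of the balanced design. For two subgroups and binary outcomes, Theorems 1 and 2 give the following classification.

| What may be adapted | Benchmark subgroup sizes | Where a safe procedure can gain |
|---|---|---|
| Enrollment, with 1:1 assignment | equal | nowhere |
| Assignment, each subgroup using only its own data | arbitrary | nowhere |
| Assignment, using all data | arbitrary | above an effect-size threshold, off two hyperplanes |
| Enrollment and assignment | equal | everywhere outside an explicit null set |

The two instruments are therefore complements: on an open set of parameters, neither helps alone and the two help together.

On the design side, all positive results are attained in two stages. After a balanced pilot, subjects are moved between cells in a way that preserves the estimated mean of an unweighted score. That score then determines the selection.

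On the theoretical side, the main difficulty is the converse. A sequential design may commit to an answer early and spend its remaining subjects confirming it. It then uses different allocations on the two sides of a tie, and the usual change-of-measure bound constrains each of them on one side only. We first show that safety essentially forces the selection rule. We then stop the experiment at the moment its answer becomes settled and complete its allocation in a different way.

The balanced design also remains inadmissible under RAR with any number of subgroups and binary outcomes, and with two subgroups and arbitrary outcomes in $[0,1]$ (Proposition 3).

### 1.3 Existing literature

Error exponents of fixed allocations go back to Glynn and Juneja [4]. For testing two binary arms, Azriel, Mandel and Rinott [1] find that the best allocation in the large deviation sense is close to balanced. No procedure attains the oracle exponent at all parameters, either for two Bernoulli arms (Degenne [2]) or for three or more arms in an exponential family (Goldberger [5]). Kato [7] studies unknown Gaussian variances in the small-gap limit. Li and Wan [10] show that a sufficiently small amount of plug-in tracking improves on equal allocation at a given Gaussian configuration with at least three arms, or with two arms of unequal variance.

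The closest work answers Qin's question [11] of whether equal allocation can be dominated in best-arm identification. Wang, Ariu and Proutiere [12] prove that it cannot for two Bernoulli arms. Our notion of safety is their "better than uniform," and we borrow their idea of examining the allocation near a tie. Imbens, Qin and Wager [6] prove that it can for three or more Gaussian arms with a common variance, by eliminating arms. The gains found here involve no elimination, and we identify every parameter at which they are available.

Our changes of measure are standard [8]. Weighing the improbability of misleading data against a benchmark exponent, as in Problem S below, is in the spirit of Komiyama, Tsuchiya and Honda [9].

## 2. An adaptive experiment framework with four cells

Let $\mu_{jd}$ be the success probability of the outcome $Y\in\{0,1\}$ in subgroup $j\in\{1,2\}$ under arm $d\in\{0,1\}$. The subgroup effects are $\tau_j=\mu_{j1}-\mu_{j0}$. Fix positive subgroup proportions with $p_1+p_2=1$. We recode $Y$ as $W$ and number the cells as follows.

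| Cell $a$ | Subgroup and arm | $W$ | $\theta_a=\mathbb E W$ | Balanced share $w_a$ |
|---|---|---|---|---|
| 1 | 1, treated | $Y$ | $\mu_{11}$ | $p_1/2$ |
| 2 | 1, control | $1-Y$ | $1-\mu_{10}$ | $p_1/2$ |
| 3 | 2, treated | $1-Y$ | $1-\mu_{21}$ | $p_2/2$ |
| 4 | 2, control | $Y$ | $\mu_{20}$ | $p_2/2$ |

The parameter is $\theta\in(0,1)^4$, and $\tau_1-\tau_2=\sum_a\theta_a-2$. A *tie* is a parameter whose coordinates sum to 2.

For each sample size $N$, a *procedure* chooses the cell $C_i$ of subject $i$ using the past and independent randomization. It observes $W_i\sim\mathrm{Bernoulli}(\theta_{C_i})$ without delay, and it selects a subgroup after $N$ subjects. Write $N_a(n)$ for the count in cell $a$ after $n$ subjects, and put $N_a=N_a(N)$. We take $p_1$ rational and let $N$ run through the integers for which every $Nw_a/2$ is an integer.

A class of designs is specified by a subset $\mathcal A$ of the probability simplex, in which the final allocation $v=(N_a/N)_a$ must always lie:

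- **RAR:** $v_1+v_2=p_1$ and $v_3+v_4=p_2$.
- **AE:** $v_1=v_2$ and $v_3=v_4$.
- **Joint:** no restriction.

**For the AE and joint classes we always take $p_1=p_2=1/2$.** In the RAR class, subgroup totals are treated as fixed, as they are in the rate function of [13]. Our designs work for any fixed order of arrival, and the converse in Theorem 1 holds even if the procedure chooses the order.

In all three classes, $\sum_a v_a/w_a=4$ for $v\in\mathcal A$. Define the *score*
$$S_n=\sum_{i\le n}W_i/w_{C_i}.$$
The *balanced design* takes $N_a=Nw_a$ and selects the larger estimated effect, breaking ties by a fair coin. Under this design, $\hat\tau_1-\hat\tau_2=S_N/N-2$.

## 3. The design objective: safe improvement of the error exponent

For a parameter $\theta$ that is not a tie, the error exponent of a procedure is
$$R(\theta)=\liminf_{N\to\infty}-\frac1N\log\mathbb P_\theta(\text{wrong selection}).$$
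Let $\mathrm{kl}$ denote the Bernoulli relative entropy, and put $I(x,y)=\sum_a w_a\,\mathrm{kl}(x_a,y_a)$. By Cramér's theorem [3, 4], the exponent of the balanced design is
$$\Gamma(\theta)=\min_{\text{ties }y}I(y,\theta)>0.$$

A procedure is **safe** if $R(\theta)\ge\Gamma(\theta)$ for every non-tie $\theta$. A non-tie $\theta$ is **improvable** in a class if some safe procedure in that class has $R(\theta)>\Gamma(\theta)$. The balanced design is *inadmissible* in the class if an improvable parameter exists.

Let $K_q(t)=\log(1-q+qe^t)$. For $\xi\in(0,1)^4$ and $\lambda\in\mathbb R$, define the tilt $\xi^\lambda$ by
$$\operatorname{logit}\xi^\lambda_a=\operatorname{logit}\xi_a+\lambda/w_a .$$
The sum of the tilted coordinates increases strictly from 0 to 4. Hence each non-tie is uniquely of the form $\theta=\xi^\lambda$ with $\xi$ a tie, and $\lambda$ has the sign of $\tau_1-\tau_2$.

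We have $\mathrm{kl}(y_a,\theta_a)=\mathrm{kl}(y_a,\xi_a)+K_{\xi_a}(\lambda/w_a)-\lambda y_a/w_a$. So the minimum defining $\Gamma(\theta)$ is attained at $\xi$, which we call the *nearest tie*, and
$$\Gamma(\theta)=I(\xi,\theta)=\sum_a w_aK_{\xi_a}(\lambda/w_a)-2\lambda .$$
Consequently, under any procedure,
$$\frac{d\mathbb P_\theta}{d\mathbb P_\xi}
=\exp\Big\{-N\Gamma(\theta)+\lambda(S_N-2N)-\sum_a(N_a-Nw_a)K_{\xi_a}(\lambda/w_a)\Big\}.\tag{1}$$

The last sum in (1) shows where a gain can come from. The function $K_q(t)$ is concave in $q$. When the $w_a$ are equal, moving subjects from cells with extreme $\xi_a$ to cells with intermediate $\xi_a$, at constant mean score, makes the sum positive for every $\lambda\neq0$. With only two cells, no such move exists.

## 4. A two-stage design

Write $\rho(\lambda)=\min(|\lambda|,1)$. For pilot means $x\in[0,1]^4$, consider the following semi-infinite linear program in $(u,\gamma)\in\mathbb R^4\times\mathbb R$.

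**Problem S.**
$$\begin{aligned}
\max\ \ &\gamma&&\leftarrow\text{guaranteed gain}\\
\text{s.t.}\ \ &w+u\in\mathcal A,\quad |u_a|\le w_a/4,&&\leftarrow\text{feasibility}\\
&\tfrac14I(x,y)+\sum_a u_aK_{y_a}(\lambda/w_a)\ge\gamma\rho(\lambda)^2\quad\text{for all }y\in(0,1)^4,\ \lambda\in\mathbb R.&&\leftarrow\text{safety}
\end{aligned}$$
The feasible set is closed and contains $(0,0)$. On it, $u$ is bounded and $\gamma$ is bounded above. Thus a maximizer $(u(x),\gamma(x))$ exists, and $\gamma(x)\ge0$.

**Stage 1.** Assign $Nw_a/2$ subjects to cell $a$, and let $x_a$ be their mean of $W$.

**Stage 2.** Choose an integer vector $n$ with $w+n/N\in\mathcal A$ and $|n_a-Nu_a(x)|\le3$. Assign $Nw_a/2+n_a$ further subjects to cell $a$. These counts are nonnegative for large $N$.

**Selection after Stage 2.** Select subgroup 1 if $S_N>2N$, and subgroup 2 otherwise.

Within each stage and subgroup, treatments can be assigned by a random permutation. Up to rounding, the treated fractions stay in $[1/4,3/4]$. In the RAR class, the rule selects the subgroup with the larger proportion of treated successes and control failures combined. It applies no correction for the adapted assignment probabilities.

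## 5. Theoretical investigation

All proofs are in the Supplementary Materials that follow Section 6.

### 5.1 Additional notation

For $y\ne y'$, let
$$H(t;y,y')=\frac{K_y(t)-K_{y'}(t)}{y-y'}.$$
For $x\in(0,1)^4$ with $x_1\ne x_2$ and $x_3\ne x_4$, put
$$g_x(\lambda)=w_3H(\lambda/w_3;x_3,x_4)-w_1H(\lambda/w_1;x_1,x_2),\qquad \bar g_x=g_x/\rho^2 .$$
The function $\bar g_x$ extends continuously to $[-\infty,\infty]$ (Section A).

At a tie $\xi$, let $\tau=\xi_1+\xi_2-1$ be the common treatment effect, and let $s_1=\xi_1-\xi_2$ and $s_2=\xi_3-\xi_4$. In the original notation, $|s_j|=|\mu_{j1}+\mu_{j0}-1|$. Call the tie **favorable** if
$$s_1s_2\ne0\qquad\text{and}\qquad \tau\,\bar g_\xi(\lambda)>0\ \text{ for all }\lambda\in[-\infty,\infty].$$

**Proposition 1 (Effect-size threshold).** *Consider ties with $s_1s_2\neq0$.*

*(i) There is a number $\tau^*\ge0$, depending only on $|s_1|$, $|s_2|$ and $p_1$, such that the tie is favorable if and only if $|\tau|>\tau^*$.*

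*(ii) Let $\varepsilon=\min(p_1,p_2)/2$. A tie is favorable if $\mu_{j0}<\varepsilon$ and $\mu_{j1}>1-\varepsilon$ for both $j$.*

*(iii) Suppose $p_1=p_2$, and let $s_+=\max_j|s_j|$ and $s_-=\min_j|s_j|$. The tie is favorable if and only if*
$$\frac1{s_+}\operatorname{artanh}\frac{s_+}{1+|\tau|}<\frac1{s_-}\operatorname{artanh}\frac{s_-}{1-|\tau|}.\tag{2}$$

### 5.2 Properties of the proposed design

**Proposition 2 (Safety).** *For every non-tie $\theta=\xi^\lambda$ with nearest tie $\xi$, the procedure of Section 4 satisfies*
$$R(\theta)\ge\Gamma(\theta)+\inf_{x\in[0,1]^4}\Big\{\tfrac14I(x,\xi)+\gamma(x)\rho(\lambda)^2\Big\}.$$
*In particular it is safe. It has $R(\theta)>\Gamma(\theta)$ whenever $\gamma$ is bounded away from zero near $\xi$.*

### 5.3 Comparison with the balanced design

**Theorem 1 (The improvable parameters).** *Consider two subgroups with binary outcomes. Let $\theta$ be a non-tie with nearest tie $\xi$.*

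*(a) In the AE class, with $p_1=p_2$, $\theta$ is not improvable.*

*(b) In the RAR class, with any $p_1$, $\theta$ is improvable if and only if $\xi$ is favorable.*

*(c) In the joint class, with $p_1=p_2$, $\theta$ is improvable if and only if the numbers $\mu_{11},\,1-\mu_{10},\,1-\mu_{21},\,\mu_{20}$ take at least three distinct values.*

*In (b) and (c), the procedure of Section 4 has $R(\theta)>\Gamma(\theta)$ at every improvable $\theta$.*

By Proposition 1(ii), the balanced design is inadmissible under RAR for every choice of subgroup proportions. The last assertion shows that full adaptivity makes no parameter improvable that two stages do not.

For an example, take equal subgroups and a nearest tie with control rates $0.1$ and $0.3$. If the common effect is $0.1$, the two sides of (2) are about $1.07$ and $1.16$, so RAR can gain. If it is $0.02$, they are about $1.29$ and $1.08$. Near this second tie neither RAR nor AE can gain, but the joint design does.

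Call an RAR procedure *subgroupwise* if subjects arrive in a fixed order and each assignment depends only on the history of the subject's own subgroup and on independent randomization. The final selection may use all the data.

**Theorem 2 (Coordination is necessary).** *Consider two subgroups with binary outcomes. A safe subgroupwise procedure has $R=\Gamma$ at every non-tie. Its treated fraction in subgroup $j$ tends to $1/2$ in probability whenever $\mu_{j1}+\mu_{j0}\ne1$.*

With two subgroups and a slack cost constraint, the oracle problem of [13] reduces to a truncated Neyman allocation within each subgroup. Plug-in Neyman allocation is subgroupwise, and its limit generally differs from $1/2$. With binary outcomes it therefore has a strictly smaller exponent than the balanced design at some parameter, whatever selection rule is used.

### 5.4 More subgroups and bounded outcomes

**Proposition 3.**

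*(a) Consider $m\ge3$ subgroups with binary outcomes and fixed positive rational proportions. There is a two-stage RAR procedure whose exponent is at least that of the balanced design at every parameter in $(0,1)^{2m}$ with a unique best subgroup, and is strictly larger at some.*

*(b) Consider two subgroups, in the RAR or joint class. Modify Section 4 by setting $u=0$ unless every pilot outcome is 0 or 1. For all outcome distributions on $[0,1]$ with $\tau_1\ne\tau_2$, the resulting exponent is at least that of the balanced design. It is strictly larger at the improvable binary parameters of Theorem 1.*

## 6. Discussion

For two subgroups with binary outcomes, the results settle where a safe gain exists. They do not say how large it can be. The constants in our proofs are conservative and guarantee only small gains, and we make no finite-sample claim.

For three or more subgroups, and for nonbinary outcomes, we prove inadmissibility but give no classification. We also do not treat random subgroup totals, or treatment budgets that rule out 1:1 assignment. Each of these changes the benchmark exponent.

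---

# Supplementary Materials

## A. Proof of Proposition 1

The quantity $H(t;y,y')$ is the average, over $q$ between $y$ and $y'$, of
$$\partial_qK_q(t)=\frac{e^t-1}{1+q(e^t-1)} .$$
As $t\to+\infty$ and $t\to-\infty$, this tends locally uniformly to $1/q$ and $-1/(1-q)$ respectively. It is strictly decreasing in $q$ for every $t\ne0$, including $t=\pm\infty$. Also,
$$H(t;y,y')=t+\tfrac12(1-y-y')t^2+O(t^3),\qquad H(-t;y,y')=-H(t;1-y,1-y').\tag{3}$$
Thus $g_x(0)=g_x'(0)=0$. By Taylor's formula and the limits above, $\bar g_x(\lambda)$ is jointly continuous in $x$ and $\lambda\in[-\infty,\infty]$. At a tie,
$$\bar g_\xi(0)=\tfrac{\tau}{2}\,(1/w_1+1/w_3).\tag{4}$$

**(i)** Fix $s_1$ and $s_2$. The two averaging intervals have centers $(1+\tau)/2$ and $(1-\tau)/2$ and lengths $|s_1|$ and $|s_2|$. Hence
$$\bar g_\xi(\lambda)\text{ is strictly increasing in }\tau\text{ for each }\lambda\in[-\infty,\infty].\tag{5}$$
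So $\min_\lambda\bar g_\xi(\lambda)$ is continuous and strictly increasing in $\tau$, and by (4) it is at most 0 at $\tau=0$. This gives the threshold for $\tau\ge0$. By (3), replacing $\tau$ by $-\tau$ replaces $g_\xi(\lambda)$ by $-g_\xi(-\lambda)$, so the same threshold applies to negative $\tau$. The same identity shows that $g_\xi$ is odd when $\tau=0$.

**(ii)** Here $\xi_1,\xi_2>1-\varepsilon$ and $\xi_3,\xi_4<\varepsilon$, so $\tau>0$. For $t>0$ we have $1/t-1/2\le1/(e^t-1)\le1/t$. Since $\varepsilon\le w_3$ and $w_1+w_3=1/2$, for $\lambda\in(0,\infty]$,
$$\frac1{w_3H(\lambda/w_3;\xi_3,\xi_4)}<\frac1\lambda+\frac{\varepsilon}{w_3}\le\frac1\lambda+\frac{1/2-\varepsilon}{w_1}<\frac1{w_1H(\lambda/w_1;\xi_1,\xi_2)} .$$
Thus $g_\xi(\lambda)>0$. By (3), exchanging the subgroups replaces $g_\xi(\lambda)$ by $g_\xi(-\lambda)$, which covers $\lambda<0$. The case $\lambda=0$ is (4).

**(iii)** At $\tau=0$ the tie is unfavorable and (2) fails. By symmetry, take $\tau>0$. Differentiation gives
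$$1/\partial_tH(t;y,y')=1+yy'(e^t-1)+(1-y)(1-y')(e^{-t}-1).$$
Therefore, with $t=4\lambda$, the derivative $g_\xi'(\lambda)$ has the sign of $(e^t-1)(\alpha-\beta e^{-t})$, where
$$\alpha=\xi_1\xi_2-\xi_3\xi_4,\qquad \beta=(1-\xi_1)(1-\xi_2)-(1-\xi_3)(1-\xi_4).$$
The second factor is monotone and equals $2\tau>0$ at $t=0$. As $\lambda$ moves away from 0 in either direction, $g_\xi$ first increases and then possibly decreases. The tie is therefore favorable exactly when both $g_\xi(+\infty)>0$ and $g_\xi(-\infty)>0$.

Put $f(s,c)=s^{-1}\operatorname{artanh}(s/c)$. These two conditions read
$$f(|s_1|,1+\tau)<f(|s_2|,1-\tau),\qquad f(|s_2|,1+\tau)<f(|s_1|,1-\tau).$$
Since $f$ increases in $s$ and decreases in $c$, one of them always holds and the other is (2). ∎

## B. The two-stage design

### B.1 Proof of Proposition 2

A wrong selection implies $\lambda(S_N-2N)\le0$. By (1),
$$\mathbb P_\theta\{\lambda(S_N-2N)\le0\}\le C e^{-N\Gamma(\theta)}\,\mathbb E_\xi\exp\Big\{-N\sum_a u_a(x)K_{\xi_a}(\lambda/w_a)\Big\},\tag{6}$$
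where the constant $C=C(\theta)$ accounts for rounding.

The pilot mean $x$ takes at most $(N+1)^4$ values. By the binomial Chernoff bound, each has $\mathbb P_\xi$-probability at most $e^{-NI(x,\xi)/2}$. The expectation in (6) is therefore at most
$$(N+1)^4\exp\Big[-N\inf_x\Big\{\tfrac12I(x,\xi)+\sum_a u_a(x)K_{\xi_a}(\lambda/w_a)\Big\}\Big].\tag{7}$$
Now apply the safety constraint of Problem S with $y=\xi$. The last claim follows because $I(x,\xi)$ is bounded away from zero outside any neighborhood of $\xi$. ∎

### B.2 A lower bound on the value of Problem S

**Lemma 1.** *Let $x\in(0,1)^4$ and $b=\min_a w_ax_a(1-x_a)$. Suppose that $w+u^\circ\in\mathcal A$, that $|u_a^\circ|\le w_a$ for all $a$, and that for some $c\in(0,1]$,*
$$\sum_a u_a^\circ K_{x_a}(\lambda/w_a)\ge c\rho(\lambda)^2\quad\text{for all }\lambda .$$
*Then $\gamma(x)\ge bc^2/12$.*

*Proof.* Take $u=\eta u^\circ$ with $\eta=bc/6$. It meets the feasibility constraints. Fix $y$ and $\lambda$, and write $\rho=\rho(\lambda)$ and $z_a=|\operatorname{logit}y_a-\operatorname{logit}x_a|$.

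The derivative of $K_q(t)$ with respect to $\ell=\operatorname{logit}q$ is $\sigma(\ell+t)-\sigma(\ell)$, where $\sigma$ is the logistic function. Hence
$$|K_q(t)-K_{q'}(t)|\le|\operatorname{logit}q-\operatorname{logit}q'|\,\min(|t|/4,1).\tag{8}$$
Since $w_a\le1/2$, it follows that
$$|u_a|\,|K_{y_a}(\lambda/w_a)-K_{x_a}(\lambda/w_a)|\le\eta\rho z_a/2 .$$

Next, $\mathrm{kl}(x_a,y_a)=K_{x_a}(t)-x_at$ at $t=\operatorname{logit}y_a-\operatorname{logit}x_a$, and $K''_{x_a}(t)\ge x_a(1-x_a)e^{-|t|}$. Integrating twice gives
$$w_a\,\mathrm{kl}(x_a,y_a)\ge b\,(z_a-1+e^{-z_a})\ge\tfrac b3\min(z_a^2,z_a).$$
Finally, for every $z\ge0$,
$$\tfrac b{12}\min(z^2,z)-\tfrac12\eta\rho z\ge-\frac{3\eta^2\rho^2}{4b}.$$
For $z\ge1$ this holds because $\eta\le b/6$. For $z\le1$ it follows by completing the square.

Summing over the four cells shows that the left side of the safety constraint is at least $\eta c\rho^2-3\eta^2\rho^2/b=bc^2\rho^2/12$. ∎

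### B.3 Sufficiency in Theorem 1

By Proposition 2 and Lemma 1, it suffices to find $u^\circ$ for every $x$ near $\xi$, with $c$ bounded away from zero.

*RAR class.* Put
$$u^*(x)=\Big(\frac{-w_1}{x_1-x_2},\ \frac{w_1}{x_1-x_2},\ \frac{w_3}{x_3-x_4},\ \frac{-w_3}{x_3-x_4}\Big),\tag{9}$$
so that $\sum_a u^*_a(x)K_{x_a}(\lambda/w_a)=g_x(\lambda)$. If $\xi$ is favorable, then by joint continuity and compactness, $\operatorname{sgn}(\tau)\bar g_x(\lambda)$ is bounded below by a positive constant for all $\lambda$ and all $x$ near $\xi$. Take
$$u^\circ=\operatorname{sgn}(\tau)\min(|x_1-x_2|,|x_3-x_4|)\,u^*(x).$$

*Joint class.* All four cells receive the same tilt, so $\xi$ has as many distinct coordinates as $\theta$. Choose cells $i,j,k$ with $x_i<x_j<x_k$ for all $x$ near $\xi$. Set
$$u_j^\circ=\frac14,\qquad u_i^\circ=-\frac{x_k-x_j}{4(x_k-x_i)},\qquad u_k^\circ=-\frac{x_j-x_i}{4(x_k-x_i)},$$
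and set the remaining coordinate to zero. We have
$$-\partial_q^2K_q(4\lambda)=\{\partial_qK_q(4\lambda)\}^2\ge(1-e^{-4|\lambda|})^2\ge\rho(\lambda)^2/4 .$$
Strong concavity in $q$ then gives $\sum_a u^\circ_aK_{x_a}(4\lambda)\ge(x_j-x_i)(x_k-x_j)\rho(\lambda)^2/32$. ∎

## C. Necessity in Theorem 1

Throughout this section, fix a safe procedure in any of the three classes.

### C.1 Safety forces the selection rule

**Lemma 2.** *Let $\delta>0$. Let $B_N$ be the event that either $S_N\ge(2+\delta)N$ and subgroup 2 is selected, or $S_N\le(2-\delta)N$ and subgroup 1 is selected. Then $N^{-1}\log\mathbb P_\theta(B_N)\to-\infty$ for every $\theta\in(0,1)^4$.*

*Proof.* Take the tie $\xi=(\tfrac12,\tfrac12,\tfrac12,\tfrac12)$. In all three classes, the last sum in (1) vanishes. For $\lambda>0$, the first part $B_N'$ of $B_N$ is an error under $\xi^\lambda$. Safety and (1) give
$$e^{-N\Gamma(\xi^\lambda)+o(N)}\ge\mathbb P_{\xi^\lambda}(B'_N)\ge e^{-N\Gamma(\xi^\lambda)+\lambda\delta N}\,\mathbb P_\xi(B'_N).$$
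Since $\lambda$ is arbitrary, $\mathbb P_\xi(B'_N)$ decays faster than every exponential. Negative $\lambda$ handles the second part. Finally, $\mathbb P_\theta\le2^N\mathbb P_\xi$. ∎

We use Lemma 2 in the following form. Suppose that, along a subsequence, $S_N/N$ lies at least a fixed distance on the wrong side of 2 with $\mathbb P_\theta$-probability at least $e^{-Nr+o(N)}$. Then $R(\theta)\le r$.

### C.2 Allocations at a tie

Fix a tie $\xi$. A sequence of events $E_N$, indexed by infinitely many $N$, is *cheap* if $\mathbb P_\xi(E_N)=e^{-o(N)}$. An allocation $v\in\mathcal A$ is *reachable* if, on some cheap sequence, the final allocation equals a constant $v_N$ with $v_N\to v$.

**Lemma 3.** *Let $(E_N)$ be cheap, and let $T\le N$ be stopping times. Along a subsequence there are events $F_N$, determined by the history up to $T$, such that $(E_N\cap F_N)$ is cheap and the following hold.*

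- *On $F_N$, the vector $(N_a(T)/N)_a$ equals a constant $\nu_N$, and $\nu_N\to\nu$.*
- *Uniformly on $F_N$, $S_T/N=\sum_a\nu_a\xi_a/w_a+o(1)$.*
- *For every $\theta\in(0,1)^4$, $\ \mathbb P_\theta(F_N)=\exp\{-N\sum_a\nu_a\,\mathrm{kl}(\xi_a,\theta_a)+o(N)\}$.*

*Proof.* There are at most $(N+1)^4$ count vectors at time $T$, so one of them, $N\nu_N$, carries a cheap part of $E_N$. Pass to a subsequence along which $\nu_N$ converges.

Let $M_a(n)=\sum_{i\le n,\,C_i=a}(W_i-\xi_a)$. By the Azuma–Hoeffding inequality,
$$\mathbb P_\xi\Big(\max_{a,n}|M_a(n)|>\varepsilon_NN\Big)\le8Ne^{-2\varepsilon_N^2N}.$$
Let $\varepsilon_N\to0$ so slowly that this is at most half the probability of the chosen part. Let $F_N$ be the event that the counts at $T$ equal $N\nu_N$ and that $|M_a(T)|\le\varepsilon_NN$ for all $a$.

The first two claims are immediate. The third holds because $(F_N)$ is cheap and the log likelihood ratio of $\theta$ to $\xi$ at time $T$ is
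$$\sum_a\big\{-N_a(T)\,\mathrm{kl}(\xi_a,\theta_a)+M_a(T)(\operatorname{logit}\theta_a-\operatorname{logit}\xi_a)\big\}.\qquad∎$$

If $(E_N)$ witnesses that $v$ is reachable, then $\nu\le v$ coordinatewise. Define
$$h(v)=\sum_a\frac{v_a\xi_a}{w_a}-2,\qquad G_u(\lambda)=\sum_a u_a\,\mathrm{kl}(\xi_a,\xi_a^\lambda),\qquad V(u)=\sum_a\frac{u_a\xi_a(1-\xi_a)}{w_a^2}.$$
Then $G_u(\lambda)=V(u)\lambda^2/2+O(\lambda^3)$ as $\lambda\to0$. Call $u$ *neutral* if $w+u\in\mathcal A$ and $h(w+u)=0$. For neutral $u$,
$$G_u(\lambda)=\sum_a u_aK_{\xi_a}(\lambda/w_a).$$

**Lemma 4.**

*(a) There are reachable $v$ and $v'$ with $h(v)\le0\le h(v')$.*

*(b) If $v$ is reachable and $h(v)=0$, then for every non-tie $\theta$,*
$$R(\theta)\le\sum_a v_a\,\mathrm{kl}(\xi_a,\theta_a).\tag{10}$$

*(c) If $v$ is reachable and $h(v)\ne0$, then there is a neutral $u$ with $V(u)>0$. In the RAR class, $u$ can be chosen so that also $G_u(\lambda)\ge0$ whenever $\lambda h(v)<0$.*

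*Proof of (a).* For $\varepsilon>0$, safety implies that subgroup 2 is selected with probability tending to one under $\xi^{-\varepsilon}$. The likelihood ratio of $\xi^{-\varepsilon}$ to $\xi$ is at most $e^{4\varepsilon N}$. Since $\varepsilon$ is arbitrary, selecting subgroup 2 is cheap.

Lemma 3 with $T=N$ gives a reachable $v$ and a cheap sequence on which subgroup 2 is selected and $S_N/N\to2+h(v)$. Lemma 2 forces $h(v)\le0$. The same argument for subgroup 1 gives $v'$.

*Proof of (b).* Apply Lemma 3 with $T=\lfloor(1-\varepsilon)N\rfloor$. Then $\nu\le v$ and $\nu\ne v$. On $F_N$, if all remaining $W_i$ equal 0, then
$$S_N/N\to\sum_a\nu_a\xi_a/w_a<2 .$$
If they all equal 1, then
$$S_N/N\to4-\sum_a\nu_a(1-\xi_a)/w_a>2 .$$
Under $\theta$, each continuation has conditional probability at least $e^{-C(\varepsilon N+1)}$, with $C=C(\theta)$. One of the two puts the score on the wrong side. Hence $R(\theta)\le\sum_a v_a\,\mathrm{kl}(\xi_a,\theta_a)+C\varepsilon$. Let $\varepsilon\to0$.

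*Proof of (c).* Replacing $W$ by $1-W$ and exchanging the two answers reverses the signs of $h$ and $\lambda$. So assume $h(v)<0$.

*Step 1: stop once the score can no longer recover.* For a partial allocation $\nu$, let $\bar v(\nu)$ be the following maximizer of $h$ over $\{v'\in\mathcal A:v'\ge\nu\}$.

- RAR: give the remainder of each subgroup to its cell with the larger $\xi_a$.
- Joint: give the remainder to the cell with the largest $\xi_a$.
- AE: raise the smaller count in each subgroup to the larger one. Split what remains equally within the subgroup whose two $\xi_a$ have the larger sum.

Break equalities in a fixed way. The map $\bar v$ is Lipschitz, $h(\bar v(0))\ge h(w)=0$, and $\bar v$ is the identity on $\mathcal A$.

Fix $0<\delta<-h(v)$. Let $T$ be the first $n$ at which $h(\bar v((N_a(n)/N)_a))\le-\delta$, with $T=N$ if there is none. On the cheap sequence defining $v$, this level is reached for large $N$, with overshoot $O(1/N)$. Lemma 3 gives events $F_N$ and a limit $\nu^\delta$ with
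$$\nu^\delta\le v,\qquad h(\bar v(\nu^\delta))=-\delta .$$

*Step 2: the stopped experiment must already suffice for small gaps.* Let $\theta=\xi^\lambda$, with $\lambda>0$ so small that $4\max_a|\theta_a-\xi_a|\le\delta/2$. Condition on any history in $F_N$, and let $v'$ be the final allocation. Under $\theta$, Azuma's inequality gives, uniformly over these histories,
$$\frac{S_N}N=\sum_a\frac{\nu_{N,a}\xi_a+(v'_a-\nu_{N,a})\theta_a}{w_a}+o_{\mathbb P}(1)\le2+h(v')+\frac\delta2+o_{\mathbb P}(1).$$
Since $v'\ge\nu_N$, we have $h(v')\le-\delta$. So $S_N/N\le2-\delta/4$ with conditional probability tending to one. It follows that
$$R(\theta)\le\sum_a\nu_a^\delta\,\mathrm{kl}(\xi_a,\theta_a).$$
Safety gives $G_{\nu^\delta-w}(\lambda)\ge0$ for all small $\lambda>0$, and hence $V(\nu^\delta-w)\ge0$.

Let $\delta\to0$ along a sequence for which $\nu^\delta\to\nu$, and put $u=\bar v(\nu)-w$. Then $u$ is neutral. Because $h(\bar v(\nu))=0>h(v)$, we have $\nu\ne v$. As $\nu\le v$, this gives $\sum_a\nu_a<1$. The coefficients of $V$ are positive, so
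$$V(u)>V(\nu-w)\ge0 .$$

*Step 3: all gaps, in the RAR class.* Fix $\delta$ again, and let $\theta=\xi^\lambda$ with any $\lambda>0$. On $F_N$, subgroup $j$ has a nonrandom number $r_{j,N}$ of subjects left. Let $a_j$ be the cell to which $\bar v$ assigns them. Tilting preserves order within a subgroup, so $a_j$ also has the larger $\theta_a$.

Generate the $i$th remaining outcome of subgroup $j$ as $\mathbf 1\{U_{ji}\le\theta_a\}$. Here $a$ is the cell the procedure assigns, and the $U_{ji}$ are independent uniform variables. Whatever the procedure does, this outcome is at most $\mathbf 1\{U_{ji}\le\theta_{a_j}\}$.

Consider the event that, for both $j$, exactly $\lfloor r_{j,N}\xi_{a_j}\rfloor$ of the latter indicators equal 1. By Stirling's formula, its probability is
$$\exp\Big\{-\sum_j r_{j,N}\,\mathrm{kl}(\xi_{a_j},\theta_{a_j})+o(N)\Big\}.$$
It is independent of $F_N$, and together they imply $S_N/N\le2-\delta+o(1)$. Therefore
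$$R(\theta)\le\sum_a\bar v_a(\nu^\delta)\,\mathrm{kl}(\xi_a,\theta_a).$$
Let $\delta\to0$ as in Step 2. Safety yields $G_u(\lambda)\ge0$. ∎

### C.3 Completion of the proof

By Lemma 4, at each tie at least one of two alternatives holds.

**(A)** Some neutral $u$ satisfies (10) with $v=w+u$. In particular, for all $\lambda\neq0$,
$$0\le R(\xi^\lambda)-\Gamma(\xi^\lambda)\le G_u(\lambda).$$

**(B)** There are neutral $u^+$ and $u^-$ with $V(u^\pm)>0$. In the RAR class, moreover, $G_{u^+}\ge0$ on $(0,\infty)$ and $G_{u^-}\ge0$ on $(-\infty,0)$.

We will use two consequences. First, if $G_u\equiv0$ for every neutral $u$, then (B) is impossible, and (A) gives $R(\xi^\lambda)=\Gamma(\xi^\lambda)$. Second, suppose (A) holds with $u=0$ along a sequence of ties $\xi'\to\xi$. Then $R(\theta)\le I(\xi',\theta)\to I(\xi,\theta)$ for every non-tie $\theta$, and again $R(\xi^\lambda)=\Gamma(\xi^\lambda)$.

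*AE class.* Here $u=(r,r,-r,-r)$ and $h(w+u)=8r\tau$. If $\tau\ne0$, only $u=0$ is neutral, so (A) holds with $u=0$. Such ties are dense among all ties. This proves (a).

*Joint class.* Suppose $\xi$ has at most two distinct coordinates. Across the four cells, $K_{\xi_a}(4\lambda)$ is then an affine function of $\xi_a$. A neutral $u$ satisfies $\sum_a u_a=\sum_a u_a\xi_a=0$, so $G_u\equiv0$. This proves necessity in (c).

*RAR class.* Let $\xi$ be unfavorable. Here $u=(u_1,-u_1,u_3,-u_3)$, and neutrality requires
$$u_1s_1/w_1+u_3s_2/w_3=0 .$$
If $s_1s_2=0$, a neutral $u$ moves subjects only between cells with equal $\xi_a$, so $G_u\equiv0$.

Otherwise, every neutral $u$ has the form $\kappa u^*(\xi)$ with $u^*$ as in (9). By (4),
$$G_u=\kappa g_\xi,\qquad V(u)=\kappa\tau\,(1/w_1+1/w_3).$$
If $\tau=0$, then (B) is impossible. In (A), the function $G_u$ is both nonnegative and odd, so it vanishes.

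If $\tau\ne0$, choose $\lambda_0\in[-\infty,\infty]$ with $\tau\bar g_\xi(\lambda_0)\le0$. Let $\xi'$ be a tie with the same $s_1,s_2$ and with common effect $\tau'$ strictly between 0 and $\tau$. By (5), $\tau'\bar g_{\xi'}(\lambda_0)<0$. By (4), $\tau'\bar g_{\xi'}(0)>0$. Thus $g_{\xi'}$ takes both signs on $\mathbb R$.

Alternative (B) at $\xi'$ would give $\kappa^\pm\tau'>0$, and hence $\tau'g_{\xi'}\ge0$ on both half-lines. So (A) holds at $\xi'$, and $\kappa g_{\xi'}\ge0$ forces $\kappa=0$. Let $\tau'\to\tau$ and use the second consequence above. This proves necessity in (b). ∎

## D. Proof of Theorem 2

Take any $\xi_1\ne\xi_2$ in $(0,1)$, and consider the tie $(\xi_1,\xi_2,c,c)$ with $c=1-(\xi_1+\xi_2)/2$. At this tie every neutral $u$ has $u_1=0$ and $V(u)=0$. By Lemma 4(c), every reachable $v$ has $h(v)=0$, and so $v_1=w_1$.

It follows that $\mathbb P(|N_1/N-w_1|\ge\varepsilon)$ decays exponentially at this tie for each $\varepsilon>0$. Otherwise a subsequence would be cheap, and Lemma 3 would produce a reachable $v$ with $v_1\ne w_1$.

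For a subgroupwise procedure, this probability depends only on the first two coordinates of the parameter. It therefore decays exponentially whenever those coordinates differ. The same argument applies to subgroup 2. This proves the claim about treated fractions.

It also shows that $w$ is the only reachable allocation at any tie with $s_1s_2\ne0$. By Lemma 4(a) and (b), alternative (A) holds there with $u=0$. These ties are dense, so $R=\Gamma$ at every non-tie. ∎

## E. Proof of Proposition 3

**(a)** Regard each pair of subgroups as a two-subgroup experiment. The exponent of the balanced design is the smallest of the pairwise exponents between the best subgroup and a competitor, each measured relative to the total $N$.

By Proposition 1(ii), there is a parameter $\mu^0$ at which subgroups 1 and 2 form a favorable tie and all other effects are strictly smaller. Choose a compact neighborhood $B\subset(0,1)^{2m}$ of $\mu^0$ on which every other effect remains below both $\tau_1$ and $\tau_2$.

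Run a balanced pilot on half of each subgroup. If its means lie in $B$, apply the shift $\kappa u(x)$ to subgroups 1 and 2, where $\kappa\in(0,1]$ is a constant chosen below. Make no other shifts. Select the subgroup with the largest proportion of treated successes and control failures combined. For any pair, comparing these proportions is the same as comparing that pair's score with its threshold.

Apply (6) to each pair containing the best subgroup, tilting only that pair to its nearest tie $\xi$. Pilots outside $B$ contribute at most their probability to the expectation. For pilots in $B$, use (7) and consider three cases.

- *The pair contains neither 1 nor 2.* There is no shift.
- *The pair is $\{1,2\}$.* By Problem S, the expression in braces in (7) is at least $\frac14I(x,\xi)+\kappa\gamma(x)\rho(\lambda)^2$.
- *The pair contains exactly one of 1 and 2.* By (8), the shift term is at least $-C\kappa\sum_a|\operatorname{logit}\xi_a|$, uniformly in $\lambda$. The set $B$ is separated from the ties of this pair, so $I(x,\xi)$ is bounded below by a positive constant. Also, $\mathrm{kl}(x_a,\xi_a)\ge\min(x_a,1-x_a)|\operatorname{logit}\xi_a|-\log2$. Together these give $I(x,\xi)\ge c\sum_a|\operatorname{logit}\xi_a|$. The positive constants $c$ and $C$ depend only on $B$ and the proportions. So the expression in braces is nonnegative for small $\kappa$.

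No pairwise exponent decreases, so a union bound shows that the procedure is never worse than the balanced design.

Now tilt subgroups 1 and 2 of $\mu^0$ by a small $\lambda\neq0$. The pair $\{1,2\}$ then has the strictly smallest balanced exponent. Under $\mu^0$, the pilot leaves $B$ with exponentially small probability, and $\gamma$ is bounded away from zero near the tie by Section B.3. The expectation in (6) is therefore exponentially small, and the exponent strictly increases.

**(b)** By symmetry suppose $\tau_1>\tau_2$. Let $Q_a$ be the law of $W$ in cell $a$. Fix $\lambda>0$, and put $t_a=\lambda/w_a$ and $dQ'_a\propto e^{-t_aW}dQ_a$. Define
$$y_a=\mathbb E_{Q'_a}\frac{e^{t_aW}-1}{e^{t_a}-1},\qquad \Gamma_\lambda=-\sum_a w_a\log\mathbb E_{Q_a}e^{-t_aW}-2\lambda .$$
Then $\log\mathbb E_{Q'_a}e^{t_aW}=K_{y_a}(t_a)$. Changing measure to $Q'$ gives (6), with $\Gamma_\lambda$ in place of $\Gamma(\theta)$, $K_{y_a}$ in place of $K_{\xi_a}$, and the expectation taken under $Q'$.

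Pilots containing a nonbinary outcome contribute at most 1 to this expectation. Since $Q'_a\{1\}\le y_a$ and $Q'_a\{0\}\le1-y_a$, each binary pilot is no more likely under $Q'$ than under the Bernoulli laws with means $y$. By (7) and Problem S, binary pilots contribute at most $(N+1)^4$. If some $y_a\in\{0,1\}$, then $x_a=y_a$ almost surely, and the constraint of Problem S extends to this case by continuity.

Thus the exponent is at least $\sup_{\lambda>0}\Gamma_\lambda$. Under the balanced design, the error probability lies between $\frac12\mathbb P(S_N\le2N)$ and $\mathbb P(S_N\le2N)$. By Cramér's theorem for half-lines [3], its exponent equals this supremum. For binary outcomes the procedure is unchanged, so the gains of Theorem 1 persist. ∎
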